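# Optimal Bases for Normalized Radial Basis Function Networks: Basis Size, Fitting Error and Spectral Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Pan and Wu analyzed the normalized radial basis function network (nRBFN) through two quantities, the fitting error and the spectral risk, and left the optimal basis as an open problem. We determine what the optimal basis achieves, up to logarithmic factors, for two classes separated by any smooth closed boundary in dimension $d\ge2$. An nRBFN with fitting error $\eta$ needs $\eta^{-(d-1)/2}$ basis vectors and spectral risk $\eta^{-\max(d-3,0)/2}$. These bounds hold for each individual boundary, with no restriction on the centers, the width or the weights. The size bound is always attained. A single basis attains both bounds as soon as the centers may leave the subspace of the data. Without normalization, the optimal spectral risk is $\eta^{-d}$, and so is the optimal size under polynomial risk. Huge weights reduce the size of the unnormalized network polynomially, but never below $\eta^{-d/2}$. Thus normalization removes a real tradeoff between size and risk. Finally, the spectral risk gives a generalization bound that is uniform over all bases, and for $d\geq 3$ the optimal risk exponent turns this bound into the minimax rate.

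**Keywords:** classification, radial basis function network, basis selection, spectral risk, lower bound.

## 1 Introduction

A radial basis function network (RBFN) fits class indicators by a combination of Gaussians. Its normalized variant, nRBFN, divides each Gaussian by the sum of all of them [17, 23], so it is a single softmax layer. Experiments suggest that normalization can save many hidden units [6].

Hu, Pan and Wu [12] connected nRBFN to spectral graph theory. They measured overfitting by the *spectral risk*, a normalized squared norm of the weights. When their similarity graph has no edges between classes, the fit is exact and the spectral risk is at most the basis size. They extended this to tiny perturbations of such a graph. They asked for the optimal basis, for the interaction between basis size and this ideal condition, and for the relation between spectral risk and structural risk minimization.

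When classes touch along a curved boundary, no finite basis fits them exactly, and these questions become quantitative. How many basis vectors, and how much spectral risk, does a given fitting error cost?

The main obstacle to an answer is cancellation. Spectral risks above $10^{10}$ occur in the experiments of [12], and nearby Gaussians with huge weights of opposite signs no longer behave like local templates. We will see that such cancellation changes the approximation exponent of RBFN. Counting arguments do not help either: they find some hard boundary in a class, but say nothing about a given one, such as a sphere.

### 1.1 Our Work

Let the data fill a $d$-dimensional cube in $\mathbb R^p$. The table gives the exponent $\theta$ for which fitting error $\eta$ costs $\eta^{-\theta}$, up to logarithms. Every entry holds for every smooth closed boundary.

| | size, polynomial risk | size, any risk | risk, any size |
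|---|---|---|---|
| RBFN | $d$ | between $d/2$ and $(d+1)/2$ | $d$ |
| nRBFN | $(d-1)/2$ | $(d-1)/2$ | $(d-3)_+/2$, if $p>d$ |

There are three contributions.

1. We find the optimal size and risk of nRBFN (Theorem 3). The risk is polylogarithmic in dimensions two and three, and polynomial from dimension four. The main step is a lower bound for an arbitrary exponential sum divided by an arbitrary smooth log-convex function (Theorem 5).
2. We prove that normalization gives a polynomial gain in both size and risk, whatever weights RBFN uses (Theorem 9).
3. We bound the test error of a thinned network by the fitting error and spectral risk of the original one, however its basis was selected (Theorem 10).

Section 2 reviews the networks. Section 3 constructs the optimal basis, and Section 4 proves the lower bounds. Section 5 treats RBFN, and Section 6 treats generalization. Sections 7 and 8 discuss related work and what remains open.

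**Notations.** $U=[0,1]^d\subset\mathbb R^d\subset\mathbb R^p$, with $d\ge2$. $\mu$: a probability measure on $U$ whose density is bounded above and away from zero. $\|\cdot\|$: the norm of $L^2(\mu)$. $\Omega$: a nonempty compact domain in the interior of $U$, with $C^\infty$ boundary $\Sigma$. $c,C$: positive constants depending only on $d,\Omega,\mu$. $\eta$: a sufficiently small error, and $L=\log(1/\eta)$. $A\preceq B$ means $A\le CL^CB$. For a set, $|\cdot|$ denotes volume. We write $x=(x',x_d)$ and $a_+=\max(a,0)$.

## 2 RBFN and nRBFN: a Review

### 2.1 Basic Formulation

Given a basis $G_1,\dots,G_r\in\mathbb R^p$, with repetitions allowed, and a width $\sigma>0$, let $\phi_k(x)=\exp(-|x-G_k|^2/2\sigma^2)$. The network is

$$f=\sum_{k=1}^rX_kw_k,\qquad X_k\in\mathbb R^2,$$

where $w_k=\phi_k$ for RBFN and $w_k=\phi_k/\sum_l\phi_l$ for nRBFN. The target is the indicator vector $F=(1_\Omega,1_{\Omega^c})$.

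Moving $G_k$ away from $\mathbb R^d$ multiplies $\phi_k$ on $\mathbb R^d$ by a constant. So the case $p>d$ amounts to giving each unit a prior weight, or giving the softmax layer free biases.

On $\mathbb R^d$, both networks have the form

$$w_k(x)=e^{\langle a_k,x\rangle+b_k-u(x)}\tag{1}$$

with $u$ smooth and convex. For RBFN, $u=|x|^2/2\sigma^2$. For nRBFN, $u=\log\sum_le^{\langle a_l,x\rangle+b_l}$.

### 2.2 Fitting Error and Spectral Risk

**Definition 1 (fitting error and spectral risk).** Let $\alpha=\sum_k|X_k|^2$ and $S=\sum_k\|w_k\|^2$. The fitting error and the spectral risk are

$$\mathcal E=\|F-f\|^2,\qquad \gamma=\frac{\alpha S}{\|f\|^2}.$$

For an empirical measure, $\gamma$ is the spectral risk of [12], and $1+\mathcal E/\|f\|^2$ is its relative fitting error. By Cauchy–Schwarz, $\gamma\ge1$. If $\mathcal E\le1/4$, then $1/2\le\|f\|\le3/2$, so $\gamma$ is comparable to $\alpha S$.

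Training minimizes $\mathcal E+\lambda\alpha S$ over the weights. Our lower bounds hold for all weights, and the next lemma transfers our upper bounds to trained ones.

**Lemma 1.** *Suppose a network has $\mathcal E\le\eta$. Training on its basis with $\lambda=\eta/(\alpha S)$ gives error at most $2\eta$ and at most doubles $\alpha$.*

*Proof.* The objective is at most $2\eta$ at the given weights. Hence each of its two terms is at most $2\eta$ at the minimizer. ∎

Spectral risk is related to size by Maurey's sampling argument [19].

**Lemma 2 (thinning).** *For any probability measure, any network and any $m\ge1$, there is $\bar f=\sum_{i=1}^mY_iw_{k_i}$ with*

$$\|\bar f-f\|^2+\sum_i\|Y_iw_{k_i}\|^2\le2\alpha S/m.$$

*Proof.* Draw the $k_i$ independently with probabilities $|X_k|^2/\alpha$, and put $Y_i=\alpha X_{k_i}/(m|X_{k_i}|^2)$. Then $\mathbb E\bar f=f$ and $\mathbb E\|Y_iw_{k_i}\|^2\le\alpha S/m^2$. So each of the two terms has expectation at most $\alpha S/m$. ∎

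Thinning keeps the original denominator. For this reason the lower bound of Section 4 is proved for a general convex $u$.

## 3 Optimal Basis of nRBFN

The main result is as follows.

**Theorem 3.**

1. *Every nRBFN with $\mathcal E\le\eta$ satisfies*
$$r\succeq\eta^{-(d-1)/2},\qquad\gamma\succeq\eta^{-(d-3)_+/2}.$$
2. *If $p>d$, there is an nRBFN with $\mathcal E\le\eta$, $r\preceq\eta^{-(d-1)/2}$ and $\gamma\preceq\eta^{-(d-3)_+/2}$.*
3. *If $p=d$, there is an nRBFN with $\mathcal E\le\eta$, $r\le C\eta^{-(d-1)/2}$ and $\gamma\preceq\eta^{-(d-2)/2}$.*

This section proves assertions 2 and 3. It suffices to reach error $C\eta$, since $\eta$ can be rescaled.

### 3.1 Replication of Basis Vectors

A small spectral risk comes from cells of very unequal sizes, each repeated in proportion to the square root of its mass.

**Lemma 4.** *Take $N$ labeled sites in $\mathbb R^p$ whose distance functions on $U$ are distinct. Suppose their Voronoi cells have masses $\mu_q$, and the nearest-site rule mislabels mass at most $\eta$. Then there is an nRBFN with indicator vectors as weights and*

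$$r\le2N,\qquad\mathcal E\le3\eta,\qquad\alpha S\le3\Big(\sum_q\sqrt{\mu_q}\Big)^2.$$

*Proof.* Let $V=\sum_q\sqrt{\mu_q}$ and delete the sites of mass zero. Repeat site $q$ exactly $m_q=\lceil N\sqrt{\mu_q}/V\rceil$ times, with the indicator of its label as weight. Then $\alpha=r\le2N$.

As $\sigma\to0$, each copy's function $w_k$ tends almost everywhere to $1/m_q$ times the indicator of its cell. So the limit of $\mathcal E$ is at most $2\eta$, and $S\to\sum_q\mu_q/m_q\le V^2/N$. Take $\sigma$ small. ∎

In the limit, these networks satisfy the ideal graph condition of [12] outside the mislabeled set.

### 3.2 The Case $p>d$

At distance $\rho$ from $\Sigma$, we build cells of thickness $\rho$ and width about $\sqrt\rho$.

*Proof of assertion 2.* Fix a smooth function $h$ that is positive inside $\Omega$, negative outside, and has $\nabla h\ne0$ on $\Sigma$. Put $\rho(x)=\eta+|h(x)|$. Define $\Phi$ by $\Phi(0)=\Phi'(0)=0$ and $\Phi''(s)=1/(\eta+|s|)$, so that $|\Phi'(h)|\le CL$ on $U$.

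Let $v(x)=K|x|^2+\Phi(h(x))$, where $K$ is a large constant times $L$. Let $\ell_q$ be the tangent affine function of $v$ at $q$, and put $D(x,q)=v(x)-\ell_q(x)$. Taylor's formula for $h$ gives, for $x,q\in U$,

$$\Psi+\tfrac K2|x-q|^2\le D(x,q)\le\Psi+2K|x-q|^2,\qquad\Psi=\int_{h(q)}^{h(x)}\frac{h(x)-s}{\eta+|s|}\,ds.\tag{2}$$

For each $\rho=2^j\eta$, $j\ge0$, consider the layer $\{x\in U:\rho\le\rho(x)<2\rho\}$. Cut it by a grid of side $c\sqrt{\rho/K}$, and by intervals of length $c\rho$ in the value of $h$. Choose a point $q$ in each nonempty piece, labeled by its class. The layer lies within $C\rho$ of $\Sigma$, so it has $\preceq\rho^{-(d-1)/2}$ pieces. In total, $N\preceq\eta^{-(d-1)/2}$.

Assign $x$ to the point $q$ minimizing $D(x,q)$. For small $c$, (2) shows that the minimum is at most $\rho(x)/20$. If $|h(x)-h(q)|\ge\rho(x)/2$, then $\Psi\ge\rho(x)/12$. Hence the assigned point satisfies

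$$|h(x)-h(q)|\le\rho(x)/2,\qquad\rho(x)\le2\rho(q),\qquad|x-q|^2\le\rho(q).$$

By the first inequality, $x$ is mislabeled only if $|h(x)|\le\eta$. By the other two, $\mu_q\le C\rho(q)^{(d+1)/2}$. Summing over the layers gives

$$\sum_q\sqrt{\mu_q}\preceq\sum_\rho\rho^{-(d-1)/2+(d+1)/4}\preceq\eta^{-(d-3)_+/4}.$$

Finally, we apply the standard lifting of a power diagram [2]. Write $\ell_q(x)=\langle a_q,x\rangle+b_q$. For large $R$, take the site

$$G_q=\Big(a_q,\sqrt{R-|a_q|^2-2b_q}\Big)\in\mathbb R^{d+1}.$$

Then $|x-G_q|^2=|x|^2+R-2\ell_q(x)$, so our assignment is the nearest-site rule. The $\ell_q$ are distinct by (2), and Lemma 4 applies. ∎

### 3.3 The Case $p=d$

*Proof of assertion 3.* Let $s=\sqrt\eta$ and $\delta(x)=\operatorname{dist}(x,\Sigma)$. For each $q$ in a maximal $s$-separated subset of $\Sigma$, take the two sites at distance $s$ from $q$ along the normal. For each $\rho=2^js$, $j\ge4$, add a maximal $\rho/10$-separated subset of $\{x\in U:\rho\le\delta(x)<2\rho\}$. Label every site by its class.

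If $\delta(x)\ge16s$, the nearest site is within $\delta(x)/10$ and has the correct label. Otherwise it is within $\delta(x)+2s$, so it cannot be an added site of the other class. If it belongs to the pair at $q$, it lies on the same side of the tangent plane at $q$ as $x$ does, and $|x-q|\le19s$. Its label is therefore correct unless $\delta(x)\le Cs^2$.

At each scale $\rho\ge s$ there are at most $C\rho^{1-d}$ sites, and their cells have diameter at most $C\rho$. Thus $N\le Cs^{1-d}$ and $\sum_q\sqrt{\mu_q}\le C\sum_\rho\rho^{1-d/2}\preceq\eta^{-(d-2)/4}$. Apply Lemma 4. ∎

## 4 Lower Bounds of Size and Risk

Assertion 1 of Theorem 3 follows from a more general result.

**Theorem 5.** *Let $u$ be any smooth convex function on $\mathbb R^d$. Let $P(x)=\sum_{l=1}^mc_le^{\langle a_l,x\rangle}$, with arbitrary $c_l\in\mathbb R$ and $a_l\in\mathbb R^d$, and let $g=Pe^{-u}$. If $\int_U|g-1_{\Omega^c}|^2\le\eta$, then*

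$$m\ge c\,(\eta L^{9d+27})^{-(d-1)/2}.$$

Define the convexity gap

$$\Gamma(x,y)=u(x)+u(y)-2u\big(\tfrac{x+y}2\big)\ge0.$$

It is the integral of the second derivative of $u$ along $[x,y]$, weighted by the distance to the nearer endpoint. So it does not increase when we pass to a subsegment. The kernel

$$P\big(\tfrac{x+y}2\big)e^{-u(x)/2-u(y)/2}=g\big(\tfrac{x+y}2\big)e^{-\Gamma(x,y)/2}\tag{3}$$

has rank at most $m$. We will test it on many thin boxes along $\Sigma$ and obtain a diagonally dominant matrix.

Where $u$ bends strongly across the boundary, the factor $e^{-\Gamma/2}$ separates different boxes. Where it does not, $P$ itself must produce the jump, and an oscillating test function detects this. Since $\Sigma$ is curved, different boxes oscillate in different directions, which again separates them.

Throughout the section,

$$\Lambda=12dL,\qquad\beta=\Lambda^{-2d-4},\qquad\omega=\Lambda^{2d+7},\qquad\delta=\Lambda^{-3d-9}.$$

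### 4.1 Windows of a Convex Function

We first work in the cube $B=[-1,1]^d$, with an arbitrary smooth convex $u$. For $z$ in its interior, define

$$M(z)=\{w:z\pm w\in B,\ \Gamma(z-w,z+w)\le1\},\qquad W(z)=z+M(z)/26.$$

The set $M(z)$ is a symmetric convex body contained in $B$. We call $W(z)$ the *window* at $z$.

Let $\ell_z$ be the tangent affine function of $u$ at $z$, and let $u_z=u-\ell_z\ge0$. Convexity gives $u_z\le\tau$ on $z+\tau M(z)$ for $0\le\tau\le1$. For $K\ge1$, it also gives

$$z\pm w\in B,\quad\Gamma(z-w,z+w)\le K\quad\Longrightarrow\quad w\in KM(z).\tag{4}$$

**Lemma 6.** *If $y\in z+M(z)/2$, then $M(z)/4\subset M(y)\subset3M(z)$. Moreover, every set $Y$ of interior points contains points $y_i$ with disjoint windows such that $Y\subset\bigcup_i(y_i+M(y_i)/2)$.*

*Proof.* If $w\in M(z)/2$, then $u_z(y\pm w)\le1$, so $w\in2M(y)$ by (4).

Conversely, let $w\in M(y)$ and write $y=z+e$. Then $u_z(y+w)+u_z(y-w)\le1+2u_z(y)\le2$, and $u_z(z-2e)\le1$. Since

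$$z\pm\tfrac23w=\tfrac23(y\pm w)+\tfrac13(z-2e),$$

the two points on the left lie in $B$ and have gap at most $2$. Hence $w\in3M(z)$.

Now take a maximal family of disjoint windows centered in $Y$. It is countable. For $y\in Y$, the window $W(y)$ meets some $W(y_i)$ at a point $x$. Then $M(y)\subset4M(x)\subset12M(y_i)$, so $y-y_i\in\frac{13}{26}M(y_i)$. ∎

The next lemma says that at most points, flatness on one side implies some flatness on both sides, in all directions at once.

**Definition 2 (regular point).** An interior point $z$ is regular if $\beta v\in M(z)$ whenever $z+v\in B$ and $\Gamma(z,z+v)\le\Lambda$.

**Lemma 7.** *The irregular points lie in a set of volume at most $C\Lambda^{-d-2}$.*

*Proof.* Apply Lemma 6 to the whole interior, and write $M_i=M(y_i)$. Disjointness gives $\sum_i|M_i|\le C$. Put $\tau=24\Lambda^2\beta$ and

$$E_i=\{x\in B\cap(y_i+4\Lambda M_i):u_{y_i}(x)\le2\Lambda\},\qquad E_i'=y_i+(1-\tau)(E_i-y_i).$$

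The set $E_i$ is convex and contains $y_i+M_i$.

Let $z$ be irregular, with witness $v$. Choose $i$ such that $y=z+v/2$ lies in $y_i+M_i/2$. By (4) and Lemma 6, $v\in6\Lambda M_i$. Also $u_{y_i}(z)\le\Lambda+2u_{y_i}(y)\le2\Lambda$. Hence $z\in E_i$.

If $z\in E_i'$, then $z+\tau M_i\subset E_i$, and (4) gives $\tau M_i\subset4\Lambda M(z)$. This implies $\beta v\in M(z)$, a contradiction. So the irregular points lie in $\bigcup_i(E_i\setminus E_i')$, whose volume is at most

$$d\tau(4\Lambda)^d\sum_i|M_i|\le C\Lambda^{-d-2}.\qquad∎$$

### 4.2 Two Ways to Fit a Jump

Write $h(z)=z_d$ for the height in $B$. Call a vector *steep* if it equals $(v',1)$ with $|v'|_\infty\le1/4$.

**Lemma 8.** *If $\int_B|g-1_{h<0}|\le C\delta$, then at least one of the following holds.*

*(I) On a set of volume at least $c$, we have $g(x)\ge1/2$ and $\Gamma(x,x+v)>\Lambda$ for every steep $v$.*

*(II) There are disjoint windows $W(y)$, of total volume at least $c\Lambda^{-d}$, each with these properties:*

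- *$h(y)=0$ and $|y'|_\infty\le5/8$;*
- *$M(y)$ contains a vector of height at least $1/(4\Lambda)$;*
- *$W(y)$ contains a regular point;*
- *the mean of $|g-1_{h<0}|$ over $W(y)$ is at most $1/(\omega\Lambda)$.*

*Proof.* Let $Z=[-\frac12,\frac12]^{d-1}\times[-\frac12,-\frac14]$. On $Z$, we have $g\ge1/2$ outside a set of volume $C\delta$. So (I) holds if its gap condition holds on half of $Z$.

Otherwise, for $x$ in half of $Z$ there is a steep $v$ with $\Gamma(x,x+v)\le\Lambda$. Put $y=x+|h(x)|v$. The segment from $x$ to $2y-x$ lies in $[x,x+v]\subset B$, so $y-x\in\Lambda M(y)$. Thus $y$ has the first two properties.

Apply Lemma 6 to the set of these points $y$. Every such $x$ lies in some $y_i+4\Lambda M(y_i)$, so $\sum_i|W(y_i)|\ge c\Lambda^{-d}$. The windows violating the third property have total volume at most $C\Lambda^{-d-2}$, by Lemma 7. Those violating the fourth have total volume at most $C\delta\omega\Lambda=C\Lambda^{-d-1}$. Discard both kinds. ∎

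### 4.3 The Rank Argument

*Proof of Theorem 5.* **Step 1: boxes.** At a point of $\Omega$ farthest from the origin, all principal curvatures are positive. In suitable orthonormal coordinates near this point, $\Omega=\{x_d\ge\psi(x')\}$, where $cI\le\nabla^2\psi\le CI$.

Put $t=\eta/\delta^2$ and $s=\sqrt{\eta/\delta}$. For $q$ in a small fixed ball of $\mathbb R^{d-1}$, define

$$h_q(x)=\frac{x_d-\psi(q)-\langle\nabla\psi(q),x'-q\rangle}{t}.$$

The affine coordinates $((x'-q)/s,h_q(x))$ identify a box $R_q\subset U$ with $B$.

By Fubini's theorem, the mean of $|g-1_{\Omega^c}|^2$ over $R_q$ has integral at most $C\eta/t=C\delta^2$ in $q$. Also, $1_{\Omega^c}$ and $1_{h_q<0}$ differ on at most a fraction $Cs^2/t=C\delta$ of $R_q$. So Lemma 8 applies in these coordinates for at least half of the $q$.

Among these $q$, choose a maximal $\Delta$-separated set, where $\Delta=C_0t/s$ and $C_0$ is large. Keep only the boxes of the more frequent type, (I) or (II). We obtain boxes $R_1,\dots,R_N$ with heights $h_1,\dots,h_N$, where

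$$c\,(\eta/\delta^3)^{-(d-1)/2}\le N\le\eta^{-(d-1)/2}.$$

It remains to prove $m\ge N$.

Let $x\in R_j$ and $y\in R_k$, with $j\ne k$, and put $\theta=|q_j-q_k|\ge\Delta$. Since $\Delta\gg s$ and $\Delta^2\gg t$, strong convexity of $\psi$ gives $h_j(y)-h_j(x)\ge c\theta^2/t\geq 1$. On the other hand, $|y'-x'|_\infty/s\le2\theta/s$. For large $C_0$, it follows that

$$\text{in the coordinates of }R_j,\quad y-x=Tv\ \text{ with }v\text{ steep and }T\ge1.\tag{5}$$

We will choose a complex measure $\nu_j$ on each $R_j$ and form the matrix

$$A_{jk}=\iint P\big(\tfrac{x+y}2\big)\,d\nu_j(x)\,d\nu_k(y).$$

Each exponential contributes a matrix of rank at most one, so $\operatorname{rank}A\le m$.

**Step 2: choice of supports.** In type (I), choose $x_j$ uniformly from the set given by Lemma 8, and let $I_{jk}=|g((x_j+x_k)/2)|$. In type (II), choose one of the given windows $W_j$ with probability proportional to its volume. Let $I_{jk}$ then be the mean of $|g((x+y)/2)|$ over $W_j\times W_k$. The choices for different boxes are independent.

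We have $\int_U|g|\le C$ and $|R_j|\ge\eta^{(d+1)/2}$. In both types, therefore, $\mathbb EI_{jk}\le C\Lambda^{2d}\eta^{-(d+1)/2}$ for $j\neq k$. Fix a choice with

$$\sum_{j\ne k}I_{jk}\le\eta^{-2d}.$$

We claim that the measures can be chosen so that

$$|A_{jj}|\ge c/\omega,\qquad|A_{jk}|\le Ce^{-\Lambda/4}I_{jk}\quad(j\ne k).\tag{6}$$

Since $e^{-\Lambda/4}=\eta^{3d}$, this makes $A$ strictly diagonally dominant, and $m\ge N$ follows.

In type (I), let $\nu_j$ be the point mass $e^{-u(x_j)/2}$ at $x_j$. By (5) and the monotonicity of the gap, $\Gamma(x_j,x_k)>\Lambda$. So (3) gives (6). From now on, assume type (II).

**Step 3: oscillating measures.** Write $W_j=y_j+M_j/26$ and $\ell_j=\ell_{y_j}$, and fix a regular point $z_j\in W_j$. By John's theorem, there is a linear map $J_j$ such that the image of the unit ball lies in $M_j/26$, while its $\sqrt d$-fold dilate contains $M_j/26$. After composing $J_j$ with a rotation,

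$$h_j(y_j+J_j\zeta)=H_j\zeta_d,\qquad c/\Lambda\le H_j\le1.$$

Let $b$ be the probability density proportional to $\exp(-1/(1-|\zeta|^2))$ on the unit ball. Its derivatives of order $n$ in a unit direction satisfy the standard bound $C^{n+1}(n!)^2$. Let $b_j$ be the density of its image under $\zeta\mapsto y_j+J_j\zeta$. Then $b_j$ is supported in $W_j$, and

$$|\partial_w^nb_j|\le C^{n+1}(n!)^2/|W_j|\qquad(w\in3M_j,\ n\ge0).\tag{7}$$

Set $d\nu_j=e^{-\ell_j/2+i\omega h_j}b_j\,dx$.

**Step 4: diagonal entries.** Let $\bar b$ be the density of the mean of two independent samples from $b$. Put $\tilde u(\zeta)=u_{y_j}(y_j+J_j\zeta)$ and $\xi=2\omega H_j$. Then

$$A_{jj}=\int g(y_j+J_j\zeta)\,e^{\tilde u(\zeta)}\,\bar b(\zeta)\,e^{i\xi\zeta_d}\,d\zeta.$$

The function $\tilde u$ is convex and takes values in $[0,1]$ for $|\zeta|\le26$. So its gradient is bounded on the unit ball, and $\partial_d^2\tilde u\ge0$ has bounded integral along every vertical chord of that ball. Hence the compactly supported function $\Theta(\zeta_d)=\int e^{\tilde u}\bar b\,d\zeta'$ satisfies $\Theta(0)\ge c$ and $\int|\Theta''|\le C$.

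Replacing $g$ by $1_{\zeta_d<0}$ changes $A_{jj}$ by at most $C/(\omega\Lambda)$. Two integrations by parts now give

$$A_{jj}=\frac{\Theta(0)}{i\xi}+O(\xi^{-2})+O\Big(\frac1{\omega\Lambda}\Big).$$

Since $c\omega/\Lambda\le\xi\le2\omega$, we obtain $|A_{jj}|\ge c/\omega$.

**Step 5: off-diagonal entries.** The function

$$D(x,y)=\ell_j(x)+\ell_k(y)-2u\big(\tfrac{x+y}2\big)$$

is concave. On $(y_j+M_j)\times(y_k+M_k)$ it satisfies $D\ge\Gamma-2\ge-2$. The integrand of $A_{jk}$ has modulus $|g((x+y)/2)|e^{-D/2}b_j(x)b_k(y)$.

First, suppose $\Gamma(z_j,z_k)>\Lambda$. Every $(x,y)\in W_j\times W_k$ is the midpoint of $(z_j,z_k)$ and a point of $(y_j+M_j)\times(y_k+M_k)$. Concavity gives $D(x,y)\ge\Lambda/2-2$, which proves (6).

Second, suppose $\Gamma(z_j,z_k)\le\Lambda$. Put

$$T_j=h_j(z_k)-h_j(z_j),\quad T_k=h_k(z_j)-h_k(z_k),\quad v=\frac{z_k-z_j}{2\max(T_j,T_k)}.$$

By (5), $T_j,T_k\ge1$. In the coordinates of $R_j$, the vector $v$ is a steep vector times a number in $(0,1/2]$. In the same coordinates, $|z_j'|_\infty\le5/8+1/26$ and $|h_j(z_j)|\le1/26$. Thus $z_j+v\in R_j$, and likewise $z_k-v\in R_k$.

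Both points lie on $[z_j,z_k]$. Regularity and Lemma 6 therefore give

$$w:=\beta v\in3M_j\cap3M_k.$$

Let $\mathcal D$ be differentiation in the direction $(w,-w)$ in the variables $(x,y)$. It annihilates $P((x+y)/2)$. It multiplies the exponential

$$\exp\big(-\ell_j(x)/2-\ell_k(y)/2+i\omega h_j(x)+i\omega h_k(y)\big)$$

by a constant whose imaginary part is

$$\omega\beta\,\frac{T_j+T_k}{2\max(T_j,T_k)}\ge\frac{\Lambda^3}2.$$

Integrate by parts $n=\lceil\Lambda\rceil$ times. All derivatives fall on $b_j(x)b_k(y)$. By (7) and $D\ge-2$,

$$|A_{jk}|\le C\,(Cn^2/\Lambda^3)^nI_{jk}\le Ce^{-\Lambda}I_{jk}.$$

This proves (6) and the theorem. ∎

### 4.4 From Size to Risk

*Proof of assertion 1 of Theorem 3.* By (1), Theorem 5 applies to the second component of $f$, with error $C\eta$. This gives the bound on $r$.

Next, apply Lemma 2 with $m=\lceil\alpha S/\eta\rceil$. The thinned function has error at most $6\eta$, and its second component has the form $Pe^{-u}$ with $m$ terms. So $m\succeq\eta^{-(d-1)/2}$, which gives $\alpha S\succeq\eta^{-(d-3)/2}$. Together with $\gamma\ge1$, this is the bound on $\gamma$. ∎

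The proof of Theorem 5 uses the number of terms only through the rank of $P((x+y)/2)$. Hence the size bound also holds for softmax-gated mixtures of polynomial experts of any fixed degree.

## 5 Effect of Normalization

For nRBFN, Theorem 3 shows that unlimited spectral risk saves at most a polylogarithmic factor in size. RBFN behaves differently.

**Theorem 9.**

1. *Every RBFN with $\mathcal E\le\eta$ satisfies*
$$\gamma\ge c(\eta L)^{-d},\qquad r\ge c\big(\eta\log(\gamma/\eta)\big)^{-d},\qquad r\ge c\eta^{-d/2}.$$
2. *There is an RBFN with $\mathcal E\le\eta$ and $r,\gamma\preceq\eta^{-d}$. There is another with $\mathcal E\le\eta$ and $r\preceq\eta^{-(d+1)/2}$.*

*Proof.* The constructions are in Appendix A. For assertion 1, put $\bar\sigma=\min(\sigma,1)$. It suffices to prove

$$r\ge c\bar\sigma^{-d},\qquad\gamma\ge c\bar\sigma^{-d},\qquad\bar\sigma\le C\eta\log(\gamma/\eta),\qquad r\ge c(\bar\sigma/\eta)^d.\tag{8}$$

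Indeed, substituting the third estimate into the first two gives the first two claims, since we may assume $\gamma\le\eta^{-d}$ when bounding $\gamma$. Multiplying the first and fourth gives the last claim.

First, let $T[v]$ be the operator on $L^2(U)$ with kernel $v((x+y)/2)e^{-|x-y|^2/8\sigma^2}$. Its Hilbert–Schmidt norm satisfies

$$\|T[v]\|_{HS}^2\le C\bar\sigma^d\int_Uv^2.\tag{9}$$

The kernel of $T[\phi_k]$ is $\sqrt{\phi_k(x)\phi_k(y)}$. Thus, for the first component $f_1$ of $f$, the operator $T[f_1]$ has rank at most $r$ and trace $\int_Uf_1\ge c$. The inequality $(\operatorname{tr}T)^2\le r\|T\|_{HS}^2$ gives the first estimate.

Second, (9) applied to $\phi_k$ gives $\int_U\phi_k\le C\bar\sigma^{d/2}\|\phi_k\|$. Hence

$$c\le\int_U|f|\le C\bar\sigma^{d/2}\sum_k|X_k|\,\|\phi_k\|\le C\bar\sigma^{d/2}\sqrt\gamma.$$

Third, we have $\phi_k(x)^2\le C\phi_k(x+w)\phi_k(x-w)$ for $|w|\le c\bar\sigma$. Integrating in $w$ gives $\phi_k(x)\le C\bar\sigma^{-d/2}\|\phi_k\|$ near $\Sigma$. Also $|\phi_k(x+iy)|=\phi_k(x)e^{|y|^2/2\sigma^2}$. Therefore $|f_1|\le C\bar\sigma^{-d/2}\sqrt\gamma\le C\gamma$ at all complex points within $c\bar\sigma$ of $\Sigma$.

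On each normal segment of length $c\bar\sigma$ centered on $\Sigma$, the function $f_1$ is then within $\eta$ of a Taylor polynomial of degree $n\le C\log(\gamma/\eta)$. The orthonormal Legendre coefficients of a centered step have order $1/k$ for odd $k$. So this polynomial has squared error at least $c\bar\sigma/n$ on the segment. Integration over $\Sigma$ gives $\bar\sigma\le Cn\eta$.

Fourth, restrict the operators to a small ball $B_0$ around the positively curved point of Section 4.3. Let $v$ be $1_\Omega$ times a smooth cutoff that equals one on $2B_0$ and meets $\Sigma$ only where it is positively curved. The divergence theorem and stationary phase [21, Ch. VIII] give $|\hat v(\xi)|\le C|\xi|^{-(d+1)/2}$.

Let $\mathcal D$ now be the $d$-th order finite difference along the inner normal at that point, with step $t=C_1\eta$. We have $|\mathcal Dv|=1$ on a subset of $\frac12B_0$ of volume at least $ct$. Hence

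$$\|T[\mathcal Dv]\|_{HS}^2\ge c\bar\sigma^dt,\qquad\|T[\mathcal Dv]-T[\mathcal Df_1]\|_{HS}^2\le C\bar\sigma^d\eta,$$

with constants independent of $C_1$. The Gaussian factor in the kernel is an average of characters $e^{i\langle\xi,x-y\rangle}$, so it does not increase operator norms. By Plancherel's theorem,

$$\|T[\mathcal Dv]\|_{op}\le C\sup_\xi\,\min(1,t|\xi|)^d|\xi|^{-(d+1)/2}\le Ct^{(d+1)/2}.$$

Finally, $\mathcal Df_1$ is a sum of $(d+1)r$ Gaussians, so $T[\mathcal Df_1]$ has at most that rank. The Eckart–Young theorem gives $Crt^{d+1}\ge\bar\sigma^d(ct-C\eta)$. Taking $C_1$ large proves the fourth estimate. ∎

By assertion 1, the smaller network in assertion 2 has $\log\gamma\succeq\eta^{-(d-1)/(2d)}$. So RBFN can trade an enormous risk for a polynomially smaller basis. Even then, it needs a factor of about $\eta^{-1/2}$ more basis vectors than nRBFN.

## 6 Spectral Risk and Generalization

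Take $n\ge2$ independent samples from any distribution on $\mathbb R^d\times\{1,2\}$. Let $\hat{\mathcal E}$ and $\hat\gamma$ be the fitting error and spectral risk on these samples. The *thinned classifier* predicts the larger component of the function $\bar f$ of Lemma 2, applied to the empirical measure with $m=\lceil(n\hat\gamma/(d\log n))^{1/2}\rceil$. The denominator does not affect this prediction, so it uses only $m$ basis vectors.

**Theorem 10.** *With probability at least $1-\delta$, simultaneously for all RBFNs and nRBFNs of all sizes, the thinned classifier has test error at most*

$$C\Big(\hat{\mathcal E}+\sqrt{\frac{\hat\gamma\,d\log n}n}+\frac{d\log n+\log(1/\delta)}n\Big),$$

*where $C$ is an absolute constant.*

*Proof.* We may assume $\hat{\mathcal E}\le1$ and $m\le n$, since otherwise the bound is trivial. Then the empirical value of $\alpha S$ is at most $4\hat\gamma$.

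Call a sample good if $\bar f$ is within $1/4$ of its indicator vector and every term $Y_iw_{k_i}$ has norm at most one there. By Lemma 2, all but a fraction $C(\hat{\mathcal E}+\hat\gamma/m)$ of the samples are good.

Encode the labels as $y=\pm1$. After dropping zero terms, $\bar f_1-\bar f_2=e^{-u}\sum_i\pm e^{A_i}$, with at most $m$ affine functions $A_i$. At a good sample,

$$y\sum_i\pm e^{A_i-\max_jA_j}\ge1/4.$$

Round each exponential in this sum down to a multiple of $1/(16m)$, and call the resulting sum $Z$. The event $\{yZ\le1/8\}$ contains every misclassified point and no good sample.

The rounded values are determined by the signs of $A_i-A_j-\log(l/(16m))$, for $1\le l\le16m$. On $2n$ points, these are at most $32nm^3$ affine functions of at most $m(d+1)$ parameters. So these events have growth function $\Pi$ with $\log\Pi(2n)\le Cmd\log n$.

The relative deviation inequality [22; 5, Section 5.1] states that, with probability $1-\delta/n$, every such event has probability at most twice its empirical frequency plus $C(\log\Pi(2n)+\log(n/\delta))/n$. Take a union bound over $m\le n$ and substitute the value of $m$. ∎

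**Corollary 11.** *Let $p>d\ge3$, and let the data have law $\mu$ and labels given by $\Omega$. Minimize $\hat{\mathcal E}+(\hat\gamma d\log n/n)^{1/2}$ over all nRBFNs, to within $1/n$. The thinned classifier has expected test error at most $Cn^{-2/(d+1)}\log^Cn$.*

*Proof.* Compare with the network of Section 3.2 for $\eta=n^{-2/(d+1)}$. Its output is a probability vector, so $|f|^2\ge1/2$ everywhere. Thus $\mathbb E\hat{\mathcal E}\le\eta$ and $\mathbb E\hat\gamma\preceq\eta^{-(d-3)/2}=n\eta^2$. Apply Jensen's inequality and Theorem 10 with $\delta=1/n$. ∎

The construction uses only two derivatives of the boundary, and $n^{-2/(d+1)}$ is the minimax rate for sets with $C^2$ boundaries [15]. In this sense the spectral risk is a correct penalty for structural risk minimization.

## 7 Related Work

We compare with work on approximation, lower bounds and generalization.

1. *Approximation.* Rates for normalized networks with smooth targets appear in [23], and for softmax-gated experts in [13]. Hangelbroek and Ron [11] treat Gaussians with individual widths. With individual anisotropic covariances, Erb, Hangelbroek and Ron [8] obtain squared error $r^{-2}\log^3r$ for planar images with $C^2$ edges. For class indicators, Theorem 3 reaches this exponent with one isotropic width, and Theorem 9 shows that this requires normalization.

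2. *Lower bounds.* The exponent $(d-1)/2$ is classical in polytope approximation and in the entropy of smooth sets [7]. Petersen and Voigtlaender [18] prove corresponding worst-case bounds for ReLU networks whose weights have short descriptions. Converse theorems for Gaussian networks use the separation of the centers [16]. In one variable, restrictions on centers and weights are removed by Erdélyi [9] and Darrow [24]. We know of no earlier multivariate bound like Theorem 5.

   Its ingredients have precedents. The finite rank of the Hankel kernel of an exponential sum is classical, and is used for wave packet approximation in [1]. Ma, Wu and Yang [14] derive lower bounds for univariate Gaussian mixtures from low-rank moment matrices. Our windows are analogues of Macbeath regions, and Lemma 6 adapts their covering properties [10, 3] to convex functions.

3. *Generalization.* Sampling arguments like Lemma 2 underlie the approximation bounds of Barron [4] and the margin bounds of Schapire et al. [20]. Theorem 10 follows this method, with the observation that the spectral risk of [12] bounds the sampling variance.

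## 8 Future Work

Three gaps remain. The logarithmic factors in Theorem 3 are not optimized. For $p=d$, the risk exponent of nRBFN is only located between $(d-3)_+/2$ and $(d-2)/2$. With unrestricted risk, the size exponent of RBFN is only located between $d/2$ and $(d+1)/2$.

The scope is also limited. The lower bounds concern fitting error, rather than classification error, and they assume a common width. They cover bases selected from the training set, but the constructions use free centers and knowledge of the boundary. Corollary 11 needs no such knowledge, but we do not give an efficient algorithm for its minimization.

## Appendix A: Constructions for RBFN

We prove assertion 2 of Theorem 9. It suffices to obtain $\mathcal E\preceq\eta$.

Let $\eta\le\sigma\le\sqrt\eta$, $a=\sigma/\sqrt L$, $\kappa=(a/(\sigma\sqrt{2\pi}))^d$ and $R=2\sigma\sqrt L$. Use the points $G\in a\mathbb Z^d$ within distance one of $U$. Poisson summation and the Gaussian tail bound give, on $U$,

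$$\sum_G\kappa\phi_G(x)=1+O(\eta),\qquad\sum_{|G-x|\ge R}\kappa\phi_G(x)=O(\eta).\tag{10}$$

**Moderate weights.** Take $\sigma=\eta$ and $f=\sum_G\kappa F(G)\phi_G$. By (10), $f$ is bounded, and equals $F+O(\eta)$ at distance more than $R$ from $\Sigma$. So $\mathcal E\preceq\eta$. Moreover, $r\le Ca^{-d}\preceq\eta^{-d}$ and $\alpha S\le Cr^2\kappa^2\sigma^d\le C\eta^{-d}$.

**Unrestricted weights.** Take $\sigma=\sqrt\eta$. There are $\preceq\sigma^{1-d}$ points $G$ within $R$ of $\Sigma$. For each, replace the constant $F(G)$ by the indicator vector $F_G(x)$ of the two half-spaces bounded by the tangent plane at the nearest point of $\Sigma$. If $|x-G|\le R$, then $F_G(x)=F(x)$ unless $x$ is within $CR^2$ of $\Sigma$. By (10), the modified sum has error $\preceq\eta$.

In coordinates centered at $G$ and scaled by $\sigma$, a component of $\phi_GF_G$ is a tangential Gaussian times $e^{-s^2/2}$ times a step in the normal variable $s$. Project the last two factors onto the orthonormal Hermite functions $e_0,\dots,e_n$, where $n=\lfloor c/\eta\rfloor$.

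The squared projection error is at most $Cn^{-1/2}$. To see this, replace the step by a ramp of width $n^{-1/2}$, which costs $Cn^{-1/2}$. The resulting function $v$ satisfies

$$\sum_k(2k+1)\langle v,e_k\rangle^2=\int(v'^2+s^2v^2)\le C\sqrt n,$$

so its coefficients beyond $n$ have squared sum at most $Cn^{-1/2}$.

Mehler's formula gives $\sum_{k\le n}e_k(s)^2\le C2^ne^{-s^2/3}$. For small $c$, each remainder therefore has $L^2$ norm at most $\eta^{2d}$ outside a tube of radius $CR$ around a short normal segment through $G$. These tubes lie in a fixed tubular neighborhood of $\Sigma$, where the nearest-point map is Lipschitz. So each point belongs to $\preceq1$ of them. The sum of the remainders thus has squared norm

$$\preceq\sigma^{1-d}\cdot\sigma^dn^{-1/2}\le C\eta.$$

Each projected term is a combination of normal derivatives of $\phi_G$ of order at most $n$. By finite differences, as in [25], it is an $L^2$ limit of combinations of $n+1$ translates of $\phi_G$. Hence

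$$r\preceq\sigma^{-d}+n\sigma^{1-d}\preceq\eta^{-(d+1)/2}.\qquad∎$$
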